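# When does testing additivity in censored regression escape the curse of dimensionality?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests of additivity of $m$ in the model $\psi(Y)=m(\mathbf X)+\varepsilon$, where $Y$ is right censored, $\psi$ is an unknown increasing function and the law of $\varepsilon$ is given. Let $m$ have smoothness $s$ in dimension $d>4s$, and let the censoring be independent of $(\mathbf X,Y)$. We prove that the minimax separation rate is $n^{-1/4}$, whatever $d$, unless $\varepsilon$ is normal or log-gamma, in which case it is $n^{-2s/(4s+d)}$. Thus the proportional odds model escapes the curse of dimensionality and the Cox model does not. Small interactions are detected by an asymptotically normal statistic that involves no multivariate smoothing. For a class of models containing proportional odds, we also find the exact rate when the censoring depends on the covariates.

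*Key words:* additive model; censored regression; curse of dimensionality; frailty; minimax testing; transformation model.

## 1. Introduction and motivations

An additive regression function of $d$ variables can be estimated as fast as a function of one variable (Stone, 1985). Checking additivity appears to be much harder. Many tests exist (see, e.g., Eubank et al., 1995), but in Gaussian white noise an interaction of smoothness $s$ can be detected uniformly only if its $L_2$ norm is at least of order $n^{-2s/(4s+d)}$ (Abramovich et al., 2009). The dimension, which the additive model removes from estimation, thus returns when the model is checked.

For censored responses, Debbarh and Viallon (2008) proposed to test the additivity of $E(\psi(Y)\mid\mathbf X)$, for a given $\psi$, by smoothing inverse probability weighted residuals with a $d$-variate kernel. They assumed the censoring to be independent of $(\mathbf X,Y)$, contrasted this with the conditional independence used by Beran (1981), and left the properties of the test for later study. Here we ask whether the dimension has to enter the detection rate at all, and whether the choice between the two censoring assumptions affects the answer. We settle both questions for the transformation models of survival analysis.

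Let $(Y_i,C_i,\mathbf X_i)$, $1\le i\le n$, be independent copies of $(Y,C,\mathbf X)$, where $Y>0$ is a lifetime and $\mathbf X$ has a density $f$ on $\mathcal C=[0,1]^d$, $d\ge2$. Follow-up ends at time $1$, so that the censoring time satisfies $0<C\le1$. We observe $\mathbf X$, $Z=\min(Y,C)$ and $\delta=\mathbb I_{\{Y\le C\}}$. The model is
$$\psi(Y)=m(\mathbf X)+\varepsilon. \tag{1.1}$$
Here $\psi:(0,\infty)\to\mathbb R$ is an unknown increasing bijection with $\psi(1)=0$. The error $\varepsilon$ is independent of $\mathbf X$, with known density $p$, survival function $S$ and score $\varphi=p'/p$. If $\varepsilon$ is integrable, $m$ is the regression function of $\psi(Y)$ up to a constant. Extreme value, logistic and normal errors give the Cox, proportional odds and semiparametric Box–Cox models.

Let $\|\cdot\|$ be the norm of $L_2(\mathcal C,d\mathbf x)$. The projection of $m$ onto the additive functions is obtained by marginal integration,
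$$m_{add}(\mathbf x)=\sum_{l=1}^d\int m(\mathbf x)\,d\mathbf x_{-l}-(d-1)\int m .$$
We set $\Delta(m)=\|m-m_{add}\|$ and consider the null hypothesis
$$H_0:\ \Delta(m)=0 .$$

The idea is as follows. An interaction that oscillates too fast to be seen by a smoother acts as a frailty, with some variance $v(\mathbf x)$. To first order, it adds $v(\mathbf x)\varphi(t-m_{add}(\mathbf x))/2$ to the argument of $S(t-m_{add}(\mathbf x))$. A change of $\psi$ and of $m$ can absorb this term only if $v(\mathbf x)\varphi'(t-m_{add}(\mathbf x))$ is free of $\mathbf x$. We therefore call $p$ *exceptional* if
$$\varphi'(t)=-Ae^{\theta t}\quad\text{for some }A>0,\ \theta\in\mathbb R. \tag{1.2}$$
This means that $\varepsilon$ is normal, or is an affine function of the logarithm of a gamma variable. These are the location families that are also one-parameter exponential families (Ferguson, 1962). The extreme value law is exceptional. The logistic and Student laws are not. We show that, under independent censoring, the curse of dimensionality occurs for the exceptional laws and for no others.

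The rate $n^{-1/4}$ is known in regression when the noise variance is given, since the residual sum of squares can then be compared with it (Baraud, 2002; Guerre and Lavergne, 2002). No such comparison is available when $\psi$ is unknown, and our results show that the rate is then lost for normal errors. Comminges and Dalalyan (2013) give sharp results for composite nulls in uncensored regression. Kloodt and Neumeyer (2017) study smoothing tests with a parametric transformation, and Kotekal and Kundu (2023) exploit a known error law to detect heteroskedasticity. The detection of frailty goes back to Elbers and Ridder (1982), Chesher (1984) and Commenges and Andersen (1995). That suitable frailties preserve proportional hazards is also known (Aalen and Hjort, 2002), and this fact lies behind our lower bound for the Cox model.

We now construct the statistic, for non-exceptional $p$. Fix $s\ge1$ and $M\ge4$. For $\alpha>0$ and $k=\lceil\alpha\rceil-1$, let $\|g\|_{(\alpha)}$ be the maximum of the uniform norms of the derivatives of $g$ of order at most $k$ and of the $(\alpha-k)$-Hölder constants of those of order $k$. Let $\mathcal A$ be the set of additive functions $a$ with $\|a\|_{(s)}\le2dM$. Let $\mathcal A_n\subset\mathcal A$ be a minimal uniform $\nu_n$-net, where $\nu_n=n^{-s/(2s+1)}$.

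Set $y_j=\frac12+\frac j{2J}$ and $t_j=\psi(y_j)$ for $1\le j\le J$. The fixed integer $J$ is given by Lemma 3.1, and $J=3$ suffices for proportional odds. Split the sample into four blocks of size $N=\lfloor n/4\rfloor$, and write $\mathbb P_k$ for the average over block $k$.

Let $G_n$ be the left-continuous Kaplan–Meier estimator of $G(y)=P(C\ge y)$, computed from block 1 and truncated below at $1/(2M)$. Put
$$\xi_j=\frac{\mathbb I_{\{Z\ge y_j\}}}{G_n(y_j)},\qquad \hat a\in\arg\min_{a\in\mathcal A_n}\mathbb P_2\{\xi_J-S(-a(\mathbf X))\}^2 .$$
Let $\tilde t_j$ minimize $|\mathbb P_3\{\xi_j-S(t-\hat a(\mathbf X))\}|$ over $t\in[-M,0]$, and set
$$\hat t_j=\tilde t_j-\mathbb P_3\,\frac{\xi_j-S(\tilde t_j-\hat a(\mathbf X))}{p(\tilde t_j-\hat a(\mathbf X))}. \tag{1.3}$$

For real $a$, let $\gamma(a)\in\mathbb R^J$ be the projection of $(\varphi(\hat t_j-a))_j$ onto $\mathbf 1^\perp$, where $\mathbf 1=(1,\dots,1)^\top$. Put $\gamma^*=\gamma/|\gamma|^2$, and let $R(a)$ be the orthogonal projection onto $\{\mathbf 1,\gamma(a)\}^\perp$. With $\Sigma=\mathbb P_3R(\hat a(\mathbf X))$ and $\Sigma^{-1}$ its inverse on $\mathbf 1^\perp$, define
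$$u(a)=\gamma^*(a)-R(a)\Sigma^{-1}\mathbb P_3\gamma^*(\hat a(\mathbf X)),\qquad w_j(\mathbf x)=\frac{-2u_j(\hat a(\mathbf x))}{p(\hat t_j-\hat a(\mathbf x))}. \tag{1.4}$$
We take $w=0$ if these quantities are undefined. The statistic is
$$T_n=\mathbb P_4\zeta,\qquad \zeta=\sum_{j=1}^Jw_j(\mathbf X)\{\xi_j-S(\hat t_j-\hat a(\mathbf X))\}. \tag{1.5}$$
To estimate its variance, let $N_n(y)$ be the number at risk in block 1. Set $\hat\Upsilon(y)=N^2\,\mathbb P_1\{(1-\delta)\mathbb I_{\{Z<y\}}/N_n(Z)^2\}$, $\hat b_j=\mathbb P_4\{w_j(\mathbf X)\xi_j\}$ and
$$\hat V_n=\mathbb P_4\zeta^2+\sum_{j,k}\hat b_j\hat b_k\hat\Upsilon(y_j\wedge y_k).$$

## 2. Hypotheses and Results

The error density is subject to two conditions. They hold for the normal, log-gamma, logistic and Student laws, and the second is used only for lower bounds.

**(E.1)** $p$ is positive and real analytic on $\mathbb R$.

**(E.2)** For some $\eta_0>0$, $\displaystyle\int_{-\infty}^0\frac{\sup_{|z|\le\eta_0}\{p'(t+z)^2+p''(t+z)^2\}}{\inf_{|z|\le\eta_0}p(t+z)}\,dt<\infty$.

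Let $\mathcal P$ be the class of laws that satisfy (1.1) and the following conditions.

**(F.1)** $1/M\le f\le M$.

**(M.1)** $\|m\|_{(s)}\le M$ and $\max m-\min m\ge1/M$.

**(M.2)** The difference quotients of $\psi$ on $[1/2,1]$ lie in $[1/M,M]$.

**(C.1)** $C$ is independent of $(\mathbf X,Y)$, $G$ is continuous on $[0,1]$, and $G(1)\ge1/M$.

**Remark 2.1.** The second part of (M.1) says that the covariates have some effect. Since $\psi$ is unknown, a single conditional law carries no information on the shape of $p$, and the statistic has to compare different levels of $m$. No smoothness of $f$ is required.

The first result shows that $T_n$, although linear in the residuals, estimates the quadratic loss of the additive fit,
$$L_n=\min_{c\in\mathbb R}\int(m-\hat a-c)^2f\ \ge\ \Delta(m)^2/M .$$

**Theorem 2.1.** *Assume (E.1), with $p$ not exceptional. Along any sequence of laws in $\mathcal P$ such that $\Delta(m)\to0$, both $\hat V_n$ and $1/\hat V_n$ are bounded in probability, and*
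$$\sqrt{N/\hat V_n}\,\big\{T_n-(1+o_P(1))L_n\big\}\to\mathcal N(0,1).$$
*Under $H_0$, $\sqrt{N/\hat V_n}\,T_n\to\mathcal N(0,1)$.*

The one-sided normal test therefore has the correct asymptotic level, uniformly over $H_0$. Its power tends to one when $n^{-1/4}\ll\Delta(m)\ll1$.

For a class $\mathcal Q$ of laws, define
$$\mathcal R_n(\rho)=\inf_\phi\Big\{\sup_{P\in\mathcal Q:\,\Delta(m)=0}E_P\phi+\sup_{P\in\mathcal Q:\,\Delta(m)\ge\rho}E_P(1-\phi)\Big\},$$
the infimum being over all tests. A sequence $\rho_n$ is the *minimax rate* over $\mathcal Q$ if $\mathcal R_n(A_n\rho_n)\to0$ whenever $A_n\to\infty$, and $\mathcal R_n(A_n\rho_n)\to1$ whenever $A_n\to0$. Set
$$\rho_n(\sigma)=n^{-2\sigma/(4\sigma+d)},\qquad\text{so that}\quad\rho_n(d/4)=n^{-1/4}.$$

**Theorem 2.2.** *Assume (E.1-2). The minimax rate over $\mathcal P$ is*
$$\begin{cases}n^{-2s/(4s+d)}&\text{if $p$ is exceptional},\\[2pt] \min\{n^{-2s/(4s+d)},\,n^{-1/4}\}&\text{otherwise.}\end{cases}$$

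We turn to censoring that depends on the covariates, with the model written as in Zeng and Lin (2006).

**(E.3)** $S(t)=\exp\{-\Lambda(e^t)\}$, where $\Lambda\in C^\infty[0,\infty)$ and $(z\Lambda'(z))'>0$ for all $z\ge0$.

This implies (E.2). It holds for the non-exceptional family $\Lambda(z)=\varrho^{-1}\log(1+\varrho z)$, $\varrho>0$, in which $\varrho=1$ is proportional odds. For $\beta>0$, let $\mathcal P_\beta$ be defined by (1.1), (F.1), (M.1) and the two conditions below.

**(B.1)** $C$ and $Y$ are independent given $\mathbf X$. On $[0,1]$, $G(y|\mathbf x):=P(C\ge y\mid\mathbf X=\mathbf x)=\exp\{-\int_0^y\lambda_C(z|\mathbf x)dz\}$. Moreover $\sup_y\|\lambda_C(y|\cdot)\|_{(\beta)}\le M$ and $\|f\|_{(\beta)}\le M$.

**(B.2)** On $[0,1]$, the function $B=e^\psi$, with $B(0)=0$, satisfies $B'\ge1/M$ and $\|B'\|_{(s)}\le M$.

**Theorem 2.3.** *Assume (E.1) and (E.3), with $p$ not exceptional. The minimax rate over $\mathcal P_\beta$ is*
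$$n^{-2\sigma/(4\sigma+d)},\qquad\sigma=\max\{s,\min(\beta,d/4)\}.$$

**Remark 2.2.** Let $d>4s$. The rate $n^{-1/4}$ survives under conditional independence if and only if $\beta\ge d/4$. For $\beta\le s$ the whole gain is lost. In between, the rate is set by the smoothness of the censoring mechanism and does not depend on that of $m$. All lower bounds are proved with a uniform design.

**Remark 2.3.** The dimension is fixed throughout, and constants may depend on it. Knowledge of $p$ is essential to $T_n$, so in practice a rejection may also reflect a wrong error law. The limit theorem of Debbarh and Viallon (2008) is not used below. As printed, its bandwidth condition (H.3) cannot be met, because $n(\log n/n)^{k/(2k+1)}\ell_n^{d/2}\ge(n\ell_n^d)^{1/2}$ for $n\ge3$.

## 3. Proof of Theorem 2.1

All upper bounds are proved along an arbitrary sequence of laws, which makes them uniform. We write $\Delta=\Delta(m)$. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $p,d,s,\beta,M$.

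We will use three standard facts. First, uniformly Lipschitz functions that tend to $0$ in $L_2(\mathcal C)$ do so uniformly. Second, $\log|\mathcal A_n|\lesssim\nu_n^{-1/s}=n\nu_n^2$. Third, over a bounded class that is Lipschitz in a bounded Euclidean parameter, sample means are uniformly within $O_P(n^{-1/2})$ of expectations. For the last two, see van der Vaart and Wellner (1996, Theorems 2.7.1, 2.7.11 and 2.14.2).

We also need a bound for empirical risk minimization. Let $\ell_1,\dots,\ell_K$ be bounded excess losses with $P\ell_k^2\lesssim P\ell_k$, and let $\hat k$ minimize their sample mean. Bernstein's inequality and a union bound give
$$P\ell_{\hat k}\le3\min_kP\ell_k+O_P(\log(2K)/n). \tag{3.1}$$

**Lemma 3.1.** *There exist $a_*\in(0,1/(4M))$ and $J$ such that the vectors $\mathbf 1$, $(\varphi(t_j-a))_j$ and $(\varphi(t_j-a-a_*))_j$ are linearly independent for all $|a|\le2dM$ and all distinct $t_1,\dots,t_J\in[-M,1]$.*

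*Proof.* Since $p$ is integrable, $\log p$ is not convex, so $\varphi'(z_0)<0$ for some $z_0$. Suppose that $\varphi'(\cdot-a)=c(a)\varphi'$ for all small $a>0$. Then $c(a)=\varphi'(z_0-a)/\varphi'(z_0)$ is smooth. Differentiating at $a=0$ gives $\varphi''=\theta\varphi'$, hence (1.2), which is excluded. So $1,\varphi,\varphi(\cdot-a_*)$ are linearly independent for some small $a_*>0$.

If no $J$ were suitable, there would be linear combinations of these three functions, with unit coefficient vectors, having arbitrarily many zeros in a fixed compact interval. A subsequence would converge, on a complex neighbourhood of that interval, to a nonzero holomorphic function. This contradicts Hurwitz's theorem. ∎

For logistic errors, such a combination is a rational function of $e^t$ with a numerator of degree at most two, so $J=3$ is suitable.

Let $\mathcal T=\{t\in[-M,1]^J:\ t_{j+1}-t_j\ge1/(4JM)\text{ for all }j\}$.

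**Lemma 3.2.** *There exists $r_*>0$ with the following property. Let $\hat t\in\mathcal T$, and let $\hat a\in\mathcal A$ satisfy $\max\hat a-\min\hat a\ge1/(2M)$. Let $\mathbb Q$ be a probability on $\mathcal C$ giving mass at least a fixed $c_*>0$ to each ball of radius $r_*$ centred in $\mathcal C$. Define $\Sigma,u,w$ as in (1.4), with $\mathbb Q$ in place of $\mathbb P_3$. Then $\Sigma^{-1}$ is bounded, $|w(\mathbf x)|\asymp1$ and $\mathbb Qu(\hat a)=0$. For bounded $e\in\mathbb R^J$ and $z\in\mathbb R$, uniformly in $\mathbf x$,*
$$\sum_jw_j\{S(\hat t_j-\hat a+e_j-z)-S(\hat t_j-\hat a)\}=z^2+2u(\hat a)^\top e+O(|e|^2+|e||z|+|z|^3). \tag{3.2}$$

*Proof.* By Lemma 3.1, $\gamma(a)$ and $\gamma(a+a_*)$ are linearly independent. Hence $R(a)+R(a+a_*)$ is positive definite on $\mathbf 1^\perp$. By compactness, there is $c>0$ such that $|\gamma(a)|\ge c$ and $R(a)+R(a')\ge c$ on $\mathbf 1^\perp$, whenever $\hat t\in\mathcal T$, $|a|\le2dM$ and $|a'-a-a_*|\le c$.

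The Lipschitz function $\hat a$ takes two values that differ by $a_*$. If $r_*$ is small, it stays within $c/2$ of them on two balls of radius $r_*$. Therefore, on $\mathbf 1^\perp$,
$$2\Sigma=\iint\{R(\hat a(\mathbf x))+R(\hat a(\mathbf x'))\}\,\mathbb Q(d\mathbf x)\mathbb Q(d\mathbf x')\ge cc_*^2 .$$
So $u$ is well defined and bounded, and its definition gives
$$\mathbb Qu(\hat a)=0,\qquad\sum_ju_j(a)=0,\qquad\sum_ju_j(a)\varphi(\hat t_j-a)=1 .$$
The last identity bounds $|u|$ from below. Since $S'=-p$ and $S''=-p\varphi$, the left side of (3.2) equals
$$\sum_ju_j(\hat a)\{2(e_j-z)+\varphi(\hat t_j-\hat a)(e_j-z)^2\}+O(|e|^3+|z|^3).$$
The last two identities now give (3.2). ∎

Set $\kappa_j=G(y_j)/G_n(y_j)$, $H(y)=P(Z\ge y)$ and $\Upsilon(y)=\int_0^yH^{-1}d(-\log G)$. The linear representation of the Kaplan–Meier estimator reads
$$\kappa_j-1=\mathbb P_1\Big\{\frac{(1-\delta)\mathbb I_{\{Z<y_j\}}}{H(Z)}-\Upsilon(Z\wedge y_j)\Big\}+o_P(n^{-1/2}). \tag{3.3}$$
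The summands are bounded and centred, with covariances $\Upsilon(y_j\wedge y_k)$, and $\hat\Upsilon(y_j)-\Upsilon(y_j)=o_P(1)$ (Andersen et al., 1993, Section IV.3). These facts follow from Duhamel's formula and Lenglart's inequality. They require only that $G$ be continuous and $H(1)$ bounded below, so they hold along our sequences.

Put $r=m-\hat a$, $\bar r=\int rf$, $e_j=t_j-\hat t_j-\bar r$ and $b_j=\int w_jS(t_j-m)f$. Let $E^*$ denote expectation given the first three blocks. We establish (3.4)–(3.6) in turn:
$$\|r\|=O_P(\Delta+\nu_n), \tag{3.4}$$
$$|e|=O_P(L_n+n^{-1/2}), \tag{3.5}$$
$$E^*\zeta=(1+o_P(1))L_n+\sum_jb_j(\kappa_j-1)+o_P(n^{-1/2}). \tag{3.6}$$

**Proof of (3.4).** Given block 1, $\xi_j$ is bounded and its regression function is $\kappa_jS(t_j-m)$. Recall that $t_J=0$ and $m_{add}\in\mathcal A$. By (3.1) and (3.3),
$$\|S(-\hat a)-S(-m)\|^2=O_P(\Delta^2+\nu_n^2).$$
This gives (3.4), since $p$ is bounded below on compact sets. The argument is valid for exceptional $p$ too, and does not need $\Delta\to0$.

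When $\Delta\to0$, it follows that $\|r\|_\infty=o_P(1)$ and $L_n=o_P(1)$. Since $\Delta^2\le ML_n$ and $\nu_n^2=o(n^{-1/2})$, we also have $\|r\|^2=O_P(L_n+n^{-1/2})$.

**Proof of (3.5).** The map $t\mapsto\mathbb P_3\{\xi_j-S(t-\hat a)\}$ has a derivative bounded below by a positive constant on $[-M,0]$. Its value at $t_j$ is $O_P(\|r\|+n^{-1/2})$. Hence $\tilde t_j-t_j=O_P(\|r\|+n^{-1/2})$. Applying the third fact to (1.3), and then Taylor's formula, we get
$$\hat t_j-\tilde t_j=-\int\frac{S(t_j-m)-S(\tilde t_j-\hat a)}{p(\tilde t_j-\hat a)}f+O_P(n^{-1/2})=t_j-\tilde t_j-\bar r+O_P(\|r\|^2+n^{-1/2}).$$
This is (3.5).

**Proof of (3.6).** With probability tending to one, Lemma 3.2 applies with $\mathbb Q=\mathbb P_3$. Apply the third fact to $\gamma^*(\hat a)$ and $R(\hat a)$, indexed by $\hat t\in\mathcal T$. Since $\mathbb P_3u(\hat a)=0$, it gives $\int u(\hat a)f=O_P(n^{-1/2})$. Next,
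$$E^*\zeta-\sum_jb_j(\kappa_j-1)=\int\sum_jw_j\{S(t_j-m)-S(\hat t_j-\hat a)\}f,$$
and $t_j-m=\hat t_j-\hat a+e_j-(r-\bar r)$. By (3.2) with $z=r-\bar r$, the right side is
$$L_n+O_P\big(|e|n^{-1/2}+|e|^2+|e|L_n^{1/2}+\|r\|_\infty L_n\big).$$
By (3.5), the remainder is $o_P(L_n+n^{-1/2})$.

**Conclusion.** It suffices to argue along subsequences on which $m$ converges uniformly, the law of $\mathbf X$ converges weakly, and $t_j$, $G(y_j)$ and $\Upsilon(y_j)$ converge. Then $w$ converges uniformly, in probability, to a nonrandom function. Hence $b_j$ and $\mathrm{Var}^*\zeta$ have nonrandom limits.

The limit of $\mathrm{Var}^*\zeta$ is positive. Indeed $|w|\asymp1$, and, given $\mathbf X$, the variable $Z$ falls in each of the sets $[0,y_1)$, $[y_j,y_{j+1})$ and $\{1\}$ with probability bounded below.

By Lindeberg's theorem, applied conditionally, $\sqrt N(T_n-E^*\zeta)$ is asymptotically normal and asymptotically independent of block 1. By (3.3), $\sqrt N\sum_jb_j(\kappa_j-1)$ is asymptotically normal. The two terms of $\hat V_n$ estimate the two variances consistently. With (3.6), this proves the first assertion. Under $H_0$, (3.4) gives $L_n=o_P(n^{-1/2})$, and the second follows. ∎

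## 4. Proof of Theorem 2.2

### Upper bounds

For $1/h$ an integer, divide $\mathcal C$ into cubes of side $h$. Let $\Pi=\Pi_h$ be the orthogonal projection onto the functions that are polynomials of degree at most $s+d$ on each cube. Its kernel satisfies $|K_h(\mathbf x,\mathbf x')|\lesssim h^{-d}$ and vanishes unless $\mathbf x$ and $\mathbf x'$ lie in the same cube. For $\alpha\le s+d$, we have $\|v-\Pi v\|_\infty\lesssim\|v\|_{(\alpha)}h^\alpha$.

**Lemma 4.1.** *Let $h\asymp n^{-2/(4\sigma+d)}$ and $\rho_n=\rho_n(\sigma)$, so that $h^\sigma\asymp\rho_n$ and $n^2h^d\rho_n^4\asymp1$.*

*(i) Let $(\mathbf X_i,U_i)$, $i\le N$, be i.i.d. with $U$ bounded. Set $\bar u=f\,E(U\mid\mathbf X=\cdot)$, $q=\|\Pi\bar u\|^2$ and*
$$Q_n(U)=\frac1{N(N-1)}\sum_{i\ne k}U_iK_h(\mathbf X_i,\mathbf X_k)U_k .$$
*Then $E|Q_n(U)-q|\lesssim\rho_n\sqrt q+\rho_n^2$.*

*(ii) If $g\asymp1$ and $\|v\|_{(s)}\lesssim1$, then $\|v\|\lesssim\|\Pi(gv)\|+h^s$.*

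*Proof.* The mean of $Q_n(U)$ is $q$. By Hoeffding's decomposition, its variance is at most a constant times $q/n+1/(n^2h^d)$. This proves (i). For (ii), note that
$$\|v\|^2\lesssim\langle gv,v\rangle\le\|\Pi(gv)\|\,\|v\|+\|gv\|\,\|v-\Pi v\|. \qquad∎$$

Take $\sigma=s$, and compute $Q_n=Q_n(U)$ from block 4, with $U=\xi_J-S(-\hat a(\mathbf X))$. Given the earlier blocks, $\bar u=fv+O_P(n^{-1/2})$, where $v=S(-m)-S(-\hat a)$. We have $\|v\|\asymp\|r\|\ge\Delta$, and $\nu_n\le\rho_n(s)$ because $d\ge2$.

By (3.4) and Lemma 4.1, $Q_n=O_P(\rho_n(s)^2)$ under $H_0$. If $\Delta/\rho_n(s)\to\infty$, then $Q_n\ge c\Delta^2$ with probability tending to one. Given $A_n\to\infty$, the test that rejects when $Q_n>A_n\rho_n(s)^2$ thus shows that $\mathcal R_n(A_n\rho_n(s))\to0$, for every $p$.

If $p$ is not exceptional, consider also the test that rejects when $Q_n>\rho_n(s)$ or $T_n>A_nn^{-1/2}$. Its size tends to zero. Take alternatives with $\Delta\ge A_nn^{-1/4}$. Passing to a subsequence, either $\Delta$ stays away from zero, and $Q_n$ rejects, or $\Delta\to0$, and $T_n$ rejects by Theorem 2.1. Thus $\mathcal R_n(A_nn^{-1/4})\to0$.

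### Lower bounds

We use Ingster's mixture method (Ingster and Suslina, 2003). The priors match moments, as in the lower bounds for variance estimation of Wang et al. (2008), Shen et al. (2020) and Aronow and Lopatto (2026).

Take $f=1$. Choose $\chi\in C^\infty$, with compact support in $(-1,1)^d$, such that $\sum_{\mathbf k\in\mathbb Z^d}\chi^2(\cdot-\mathbf k)=1$. Fix an integer $k\ge1$. Let $\omega_{\mathbf k}$ be i.i.d., with finitely many values and with the first $4k^2$ moments of $\mathcal N(0,1)$. Gauss–Hermite quadrature provides such a law. Set
$$W(\mathbf x)=\sum_{\mathbf k}\omega_{\mathbf k}\,\chi(\mathbf x/h-\mathbf k).$$
For every $\mathbf x$, the first $4k^2$ moments of $W(\mathbf x)$ are standard normal. The derivatives of $W$ of order $j\ge0$ are $O(h^{-j})$.

Let $\varsigma$ be a fixed positive continuous function of $x_1$. The field $W$ has range of dependence $O(h)$. So $\|\varsigma W\|^2$ has mean $\|\varsigma\|^2$ and variance $O(h^d)$, while $E\|(\varsigma W)_{add}\|^2=O(h^{d-1})$. Hence
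$$\Delta(\varsigma W)\to\|\varsigma\|\quad\text{in probability as }h\to0. \tag{4.1}$$

**Lemma 4.2.** *Let $P_\omega$ be laws of $(\mathbf X,Z,\delta)$ with $f=1$. Suppose that the conditional density $q_\omega(\cdot|\mathbf x)$ depends only on the $\omega_{\mathbf k}$ with $|\mathbf x/h-\mathbf k|_\infty<1$. Set $\bar P=EP_\omega$ and $\bar q=Eq_\omega$. If $\int(q_\omega-\bar q)^2/\bar q\lesssim\rho^2$ for all $\mathbf x$ and $\omega$, and $n^2h^d\rho^4\to0$, then $EP_\omega^{\otimes n}-\bar P^{\otimes n}$ tends to zero in total variation.*

*Proof.* Let $\omega'$ be an independent copy of $\omega$. Let $V_{\mathbf k}$ be the integral of $\int(q_\omega-\bar q)(q_{\omega'}-\bar q)/\bar q$ over the cube $h(\mathbf k+[0,1]^d)$. One plus the chi-square divergence equals $E(1+\sum V_{\mathbf k})^n$, which is at most $E\exp(n\sum V_{\mathbf k})$.

The $V_{\mathbf k}$ are centred and $O(\rho^2h^d)$. They are independent within each of the $2^d$ classes of $\mathbf k$ modulo $2$. Hölder's inequality and Hoeffding's lemma bound the last expectation by $\exp\{O(n^2h^d\rho^4)\}$. ∎

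For the rest of this section, $h\asymp n^{-2/(4s+d)}$ and $\rho=o(\rho_n(s))$. Under $P_\omega$ we take $\psi=\log$ and $C=1$. The regression function will have the form
$$m_\omega(\mathbf x)=x_1+\rho\,\varsigma(x_1)W(\mathbf x)+O(\rho^2),\qquad\|m_\omega-x_1\|_{(s)}\lesssim\rho h^{-s}\to0, \tag{4.2}$$
and will depend on $\omega$ through $W(\mathbf x)$ only.

Then $P_\omega\in\mathcal P$ for large $n$. By (4.1), $\Delta(m_\omega)\ge c\rho$ with prior probability tending to one. Condition (E.2) and the mean value theorem give the hypothesis of Lemma 4.2. So $\mathcal R_n(c\rho)\to1$ as soon as we find null laws $P_0\in\mathcal P$ with
$$\bar P^{\otimes n}-P_0^{\otimes n}\to0\quad\text{in total variation.} \tag{4.3}$$

**Proof of (4.3) when $n\rho^4\to0$.** Take $m_\omega=x_1+\rho W$. Let $P_0$ have $m=x_1$, $\psi=\log$ and $C=1$. Since $EW(\mathbf x)=0$, a second order expansion and (E.2) show that the chi-square divergence of $\bar P$ from $P_0$ is $O(\rho^4)$. This gives (4.3), and hence the lower bound for non-exceptional $p$.

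**Proof of (4.3) for exceptional $p$.** We first show that a suitable change of $\psi$ has the same effect as a diffusion of $m$. By (1.2), $\varphi'(t)=e^{\theta a}\varphi'(t-a)$. So $\varphi(t)=e^{\theta a}\varphi(t-a)-b(a)$ for some smooth function $b$. With $\mathcal L=e^{\theta a}\partial_a^2+b(a)\partial_a$, this reads
$$\mathcal L\,S(t-a)=\varphi(t)\,\partial_tS(t-a). \tag{4.4}$$

Let $\Phi_v$ be the flow defined by $\partial_v\Phi_v(t)=\varphi(\Phi_v(t))$ and $\Phi_0(t)=t$. As $\varphi$ is decreasing and has a zero, the flow exists for all $v\ge0$, and $0<\Phi_v'\le1$. By (4.4), $\partial_vS(\Phi_v(t)-a)=\mathcal LS(\Phi_v(t)-a)$. Differentiating in $t$, we see that $p_v(t,a)=p(\Phi_v(t)-a)\Phi_v'(t)$ satisfies $\partial_vp_v=\mathcal Lp_v$.

All derivatives of an exceptional density are bounded. Hence $\partial_v^ip_v=\mathcal L^ip_v$ is bounded for $t\in\mathbb R$, $a\in[0,1]$ and $v\ge0$. Uniformly in $t$ and $a$,
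$$p_{\rho^2}(t,a)=\sum_{i=0}^k\frac{\rho^{2i}}{i!}\mathcal L^ip(t-a)+O(\rho^{2k+2})=\sum_{j=0}^{2k}\frac{\rho^j\mu_j(\rho,a)}{j!}\,\partial_a^jp(t-a)+O(\rho^{2k+2}). \tag{4.5}$$
The $\mu_j$ are defined by collecting the coefficients of $\partial_a^j$ in $\sum_i\rho^{2i}\mathcal L^i/i!$. The operator $\mathcal L^i$ has order $2i$ and leading coefficient $e^{i\theta a}$. Therefore $\mu_0=1$, each $\mu_j$ is a polynomial in $\rho$ with coefficients smooth in $a$, and
$$\mu_{2i}(0,a)=\frac{(2i)!}{i!}e^{i\theta a},\qquad\mu_{2i-1}(0,a)=0 .$$
These are the moments of $\mathcal N(0,\varsigma(a)^2)$, where $\varsigma(a)^2=2e^{\theta a}$.

We next realize the $\mu_j$ as moments of a random field. Let $\mathcal N$ be standard normal, and consider the map
$$(c_0,\dots,c_{2k-1})\mapsto\Big(E\Big(\mathcal N+\sum_ic_i\mathcal N^i\Big)^j\Big)_{1\le j\le2k}.$$
Its Jacobian at zero is $(jE\mathcal N^{i+j-1})$. This is a diagonal matrix times the Gram matrix of $1,\mathcal N,\dots,\mathcal N^{2k-1}$, so it is invertible. Apply the local inverse of the map to $(\mu_j(\rho,a)/\varsigma(a)^j)_j$. For small $\rho$ and $a\in[0,1]$, this gives smooth functions $c_i(\rho,a)$ that vanish at $\rho=0$. Define
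$$m_\omega(\mathbf x)=x_1+\rho\,\varsigma(x_1)\Big\{W(\mathbf x)+\sum_{i=0}^{2k-1}c_i(\rho,x_1)W(\mathbf x)^i\Big\}.$$
Then (4.2) holds, and $E(m_\omega(\mathbf x)-x_1)^j=\rho^j\mu_j(\rho,x_1)$ for $j\le2k$. By Taylor's formula and (4.5),
$$\sup_{t,\mathbf x}\big|Ep(t-m_\omega(\mathbf x))-p_{\rho^2}(t,x_1)\big|\lesssim\rho^{2k+1}. \tag{4.6}$$

Let $\Phi$ equal $\Phi_{\rho^2}$ on $[-n,n]$, and extend it continuously with slope one. Define $P_0$ by
$$\psi(y)=\Phi(\log y)-\Phi(0),\qquad m(\mathbf x)=x_1-\Phi(0),\qquad C=1.$$
This is a null law. It belongs to $\mathcal P$ for large $n$, because $\Phi$ tends to the identity in $C^1$ on compact sets.

On $[-n,n]$, the two terms in (4.6) are the conditional densities of $\log Y$ under the averaged alternative and under $P_0$. The first has mass $O(e^{-cn})$ outside this interval. So the total variation distance between $\bar P$ and $P_0$ is $O(n\rho^{2k+1}+e^{-cn})$. Choose $k$ so that $n^2\rho_n(s)^{2k+1}\to0$. The distance is then $o(1/n)$, which proves (4.3). ∎

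## 5. Proof of Theorem 2.3

Write $\rho_n=\rho_n(\sigma)$, and take $h\asymp n^{-2/(4\sigma+d)}$. Note that $\nu_n\le\rho_n$. Given $\mathbf X=\mathbf x$, the survival function and the hazard of $Y$ are
$$F(y|\mathbf x)=\exp\{-\Lambda(B(y)e^{-m(\mathbf x)})\},\qquad\lambda(y|\mathbf x)=B'(y)e^{-m(\mathbf x)}\Lambda'(B(y)e^{-m(\mathbf x)}).$$

### Upper bound

We may assume $\beta\le d/4$, since lowering $\beta$ to $d/4$ changes the Hölder bounds by a constant factor and leaves $\sigma$ unchanged.

Take a minimal uniform $\nu_n$-net of the derivatives $\tilde B'$ allowed by (B.2), with $\tilde B(1)=1$. Combined with $\mathcal A_n$, it gives $\exp\{O(n\nu_n^2)\}$ hazards $\tilde\lambda$. Among these, let $\hat\lambda$ minimize
$$\mathbb P_1\Big\{\int_0^Z\tilde\lambda(y|\mathbf X)^2dy-2\delta\tilde\lambda(Z|\mathbf X)\Big\}.$$
In this section $\hat B$, $\hat a$ and $\hat F$ are the quantities attached to $\hat\lambda$. We set $\hat t_j=\log\hat B(y_j)$, $e_j=t_j-\hat t_j$ and $r=m-\hat a$. Then $\hat t\in\mathcal T$ and $e_J=0$.

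Let $g(y,\mathbf x)=f(\mathbf x)G(y|\mathbf x)$, which takes values in $[e^{-M}/M,M]$. Let $\mathcal E$ be the norm of $\lambda-\hat\lambda$ in $L_2([0,1]\times\mathcal C)$. The excess risk of $\tilde\lambda$ is $\iint gF(\tilde\lambda-\lambda)^2$, and it bounds the second moment of the excess loss up to a constant. By (3.1),
$$\mathcal E=O_P(\Delta+\nu_n). \tag{5.1}$$

Put $D=F/\hat F-1$. Then $D(0,\cdot)=0$ and $\partial_yD=-(1+D)(\lambda-\hat\lambda)$. Also $\sup_y\|D(y,\cdot)\|_{(s)}\lesssim1$ and $|D(y_j,\cdot)|\asymp|e_j-r|$. Consequently,
$$\sup_y\|D(y,\cdot)\|+\|r\|+|e|\lesssim\mathcal E. \tag{5.2}$$

To an observation attach the residual process
$$U(y)=\int_0^{y\wedge Z}\frac{\hat\lambda(z|\mathbf X)}{\hat F(z|\mathbf X)}\,dz-\frac{\delta\,\mathbb I_{\{Z\le y\}}}{\hat F(Z|\mathbf X)} .$$
Its total variation is bounded. Given block 1,
$$f(\mathbf x)\,E\{dU(y)\mid\mathbf X=\mathbf x\}=g\,\partial_yD\,dy. \tag{5.3}$$
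Integrating by parts,
$$\bar u(y,\cdot):=f\,E\{U(y)\mid\mathbf X=\cdot\}=(gD)(y,\cdot)+\int_0^y(\lambda_CgD)(z,\cdot)\,dz. \tag{5.4}$$

Let $\mu$ be Lebesgue measure on $[0,1]$ plus unit masses at $y_1,\dots,y_J$. Using block 4, put $Q_n=\int Q_n(U(y))\mu(dy)$, and let $q=\int\|\Pi\bar u(y,\cdot)\|^2\mu(dy)$. By (5.2), Lemma 4.1(i) and the Cauchy–Schwarz inequality,
$$q\lesssim\mathcal E^2,\qquad Q_n=q+O_P(\rho_n\sqrt q+\rho_n^2). \tag{5.5}$$

Set $\tau=\sqrt q+h^{\beta\wedge1}\mathcal E$. We will prove that
$$\int\|\Pi(gD)(y,\cdot)\|^2\mu(dy)\lesssim\tau^2. \tag{5.6}$$
When $\sigma=\beta>s$, we will also construct a statistic $T_n'$ such that, if $\Delta\to0$,
$$T_n'=\|r\|^2+O_P(\mathcal E\sqrt q+\mathcal E\rho_n+\rho_n^2)+o_P(\mathcal E^2). \tag{5.7}$$

Let us first see why these suffice. Let $A_n\to\infty$. By (5.6) and Lemma 4.1(ii),
$$\Delta\lesssim\|D(1,\cdot)\|\lesssim\sqrt q+h^s+o(1)\mathcal E. \tag{5.8}$$
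If $\sigma=s$, reject when $Q_n>A_n\rho_n^2$. By (5.1), (5.5) and (5.8), both error probabilities tend to zero at separation $A_n\rho_n$.

If $\sigma=\beta>s$, reject when $\max(Q_n,T_n')>A_n\rho_n^2$. Under $H_0$, both statistics are $O_P(\rho_n^2)$. If $\Delta$ stays away from zero, $Q_n$ rejects by (5.8). Suppose finally that $A_n\rho_n\le\Delta\to0$, so that $\mathcal E=O_P(\Delta)$. On the event that $Q_n$ does not reject, (5.5) gives $q\le2A_n\rho_n^2+O_P(\rho_n^2)=o_P(\Delta^2)$. Then (5.7) gives $T_n'\ge(1-o_P(1))\Delta^2$, and the test rejects with probability tending to one.

**Proof of (5.6).** The projection $\Pi$ commutes with multiplication by a function that is constant on each cube. Hence, if $\|\phi\|_{(\beta\wedge1)}\lesssim1$,
$$\|\Pi(\phi v)\|\lesssim\|\Pi v\|+h^{\beta\wedge1}\|v\|. \tag{5.9}$$
Apply this in (5.4), with $\phi=\lambda_C(z|\cdot)$. Using (5.2),
$$\|\Pi(gD)(y,\cdot)\|\lesssim\|\Pi\bar u(y,\cdot)\|+\int_0^y\|\Pi(gD)(z,\cdot)\|\,dz+h^{\beta\wedge1}\mathcal E .$$
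By Gronwall's lemma, $\|\Pi(gD)(y,\cdot)\|\lesssim\|\Pi\bar u(y,\cdot)\|+\tau$ for every $y$. This implies (5.6).

**Proof of (5.7).** Since $\Delta\to0$, (5.1), (5.2) and the Lipschitz bounds show that $\|D\|_\infty$, $\|r\|_\infty$ and $|e|$ are $o_P(1)$. By Taylor's formula,
$$e_j-r=-\frac{S(\hat t_j-\hat a)}{p(\hat t_j-\hat a)\,g(y_j,\cdot)}\,(gD)(y_j,\cdot)+O((e_j-r)^2).$$
So (5.6) and (5.9) give $\|e_j-\Pi r\|\lesssim\tau+o_P(\mathcal E)$ for each $j$. Since $e_J=0$, we obtain $|e|\lesssim\tau+o_P(\mathcal E)$.

Define $w$ by Lemma 3.2, with $\mathbb Q$ equal to Lebesgue measure. The lemma applies with probability tending to one, and we take $w=0$ otherwise. Set
$$\Omega(y,\mathbf x)=\sum_jw_j(\mathbf x)\hat F(y_j|\mathbf x)\mathbb I_{\{y\le y_j\}} .$$
Integrating (3.2) with $z=r(\mathbf x)$ gives
$$\iint\Omega\,\partial_yD=\sum_j\int w_j\{F(y_j|\cdot)-\hat F(y_j|\cdot)\}=\|r\|^2+O_P(\mathcal E\tau)+o_P(\mathcal E^2). \tag{5.10}$$

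By (5.3), estimating the left side requires division by the unknown $g$. We use a pilot estimator and a second order correction of the kind introduced by Robins et al. (2008). Take $h_1\asymp n^{-1/(2\beta+d)}$, and let $\hat g(y,\mathbf x)$ be
$$\mathbb P_2\big\{K_{h_1}(\mathbf x,\mathbf X)\,\mathbb I_{\{Z\ge y\}}/\hat F(y|\mathbf X)\big\},$$
truncated to $[e^{-M}/M,M]$.

Before truncation, its conditional mean is $\Pi_{h_1}(g+gD)$, and its fourth central moment is $O((nh_1^d)^{-2})$. The operator $\Pi_{h_1}$ is bounded on $L_4$, and $\sup_y\|g(y,\cdot)\|_{(\beta)}\lesssim1$. With $\|\cdot\|_4$ the norm of $L_4([0,1]\times\mathcal C)$, it follows that
$$\|\hat g-g\|_4^2\lesssim O_P(n^{-2\beta/(2\beta+d)})+\|D\|_\infty\mathcal E=O_P(\rho_n)+o_P(\mathcal E). \tag{5.11}$$

Using block 4, define
$$T_n'=\frac1{N(N-1)}\sum_{i\ne k}\int_0^1\frac{\Omega(y,\mathbf X_i)}{\hat g(y,\mathbf X_i)}\Big\{2-\frac{K_h(\mathbf X_i,\mathbf X_k)\,\mathbb I_{\{Z_k\ge y\}}}{\hat g(y,\mathbf X_i)\hat F(y|\mathbf X_k)}\Big\}\,dU_i(y).$$
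The kernel of this $U$-statistic is $O(1+|K_h(\mathbf X_i,\mathbf X_k)|)$. Its expectation given either observation is therefore bounded, and its second moment is $O(h^{-d})$. Since $\beta\le d/4$,
$$\mathrm{Var}^*T_n'\lesssim n^{-1}+n^{-2}h^{-d}\lesssim\rho_n^4 .$$
By (5.3),
$$E^*T_n'=\iint\Omega\,\partial_yD\,\Big[1-\Big(1-\frac g{\hat g}\Big)^2-\frac g{\hat g^2}\{\Pi g-g+\Pi(gD)\}\Big].$$
The $L_2$ norm of $\partial_yD$ is $O(\mathcal E)$. So the Cauchy–Schwarz inequality and (5.6) give
$$\Big|E^*T_n'-\iint\Omega\,\partial_yD\Big|\lesssim\mathcal E\big(\|\hat g-g\|_4^2+h^\beta+\tau\big).$$
Together with (5.10) and (5.11), this proves (5.7).

### Lower bound

If $\sigma\ge d/4$, then $\rho_n=\min\{\rho_n(s),n^{-1/4}\}$. The first construction of Section 4 has $B(y)=y$ and $\lambda_C=0$. It lies in $\mathcal P_\beta$ and gives the result.

Otherwise $\sigma=s\vee\beta$, and we choose a censoring mechanism that exactly cancels the frailty. Let $\rho=o(\rho_n)$, $f=1$ and $B(y)=y$. Let $P_0$ have $m=x_1$ and $\lambda_C=1$, and set
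$$m_\omega=x_1-\log(1+\rho W).$$
Write $z=e^{-x_1}$ and $\ell(y,z)=z\Lambda'(yz)$. The two hazards of $Y$ are $\lambda_0=\ell(y,z)$ and $\lambda_\omega=\ell(y,z+\rho zW)$. Let $F_0$ and $F_\omega$ be the corresponding survival functions. With $E$ denoting expectation over $\omega$, define
$$\vartheta(y,\mathbf x)=\frac{\lambda_0-E\lambda_\omega}{E(W\lambda_\omega)}=-\rho z\,\frac{E\big\{W^2\int_0^1(1-v)\,\partial_z^2\ell(y,z+v\rho zW)\,dv\big\}}{E\big\{W^2\int_0^1\partial_z\ell(y,z+v\rho zW)\,dv\big\}} .$$
The second form uses $EW=0$.

By (E.3), $\partial_z\ell>0$, so the last denominator is bounded away from zero. Hence the derivatives of order $j\ge0$ in $\mathbf x$ of $\vartheta$ and of $\partial_y\vartheta$ are $O(\rho h^{-j})$. Moreover $\vartheta(0,\cdot)=0$, because $\ell(0,\cdot)$ is linear. Let $P_\omega$ have regression function $m_\omega$ and censoring hazard
$$\lambda_{C,\omega}=1+\lambda_0-\lambda_\omega-\frac{W\partial_y\vartheta}{1+\vartheta W}.$$

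We have $\sup_y\|\lambda_{C,\omega}(y|\cdot)-1\|_{(\beta)}\lesssim\rho h^{-\beta}\to0$ and $\|m_\omega-x_1\|_{(s)}\lesssim\rho h^{-s}\to0$. So, for large $n$, $\lambda_{C,\omega}$ is positive and $P_\omega\in\mathcal P_\beta$. By (4.1), $\Delta(m_\omega)\ge\rho/2$ with prior probability tending to one.

Integrating the total hazard, we find that the conditional probability of $\{Z\ge y\}$ is
$$G_\omega F_\omega=e^{-y}F_0\,(1+\vartheta W).$$
By $EW=0$ and the definition of $\vartheta$,
$$E(G_\omega F_\omega)=e^{-y}F_0,\qquad E(G_\omega F_\omega\lambda_\omega)=e^{-y}F_0\lambda_0 .$$
The probability of being at risk and the density of an observed failure together determine the law of $(Z,\delta)$ given $\mathbf X$. Thus $\bar P=P_0$ exactly.

Finally, $dP_\omega/dP_0=1+O(\rho)$ uniformly, and $n^2h^d\rho^4\to0$. Lemma 4.2 gives $\mathcal R_n(\rho/2)\to1$. ∎
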